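# A SHORT PROOF OF TAGAWA'S MULTIPLIER THEOREM FOR NONLINEAR PROGRAMMING IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

This paper gives a short proof of the optimality conditions of Tagawa [11, Theorems 3.1–3.4] for minimizing $f(x)$ subject to $x\in A$ and $g(x)\in B$. Here $A$ has convex closure and $B$ is convex with non-empty interior. The functions $f$ and $g$ are differentiable in the sense of Neustadt at the point considered, and their differentials are convex in the sense specified in Theorem 3.1. We prove that an optimal solution has Fritz John multipliers, and Kuhn–Tucker multipliers under a regularity assumption. The Kuhn–Tucker conditions are also sufficient when $g^{-1}(B)$ is convex and $f$ is pseudo-convex on the feasible set.

The proofs in [11] rest on seven lemmas, four results of an earlier paper by the same author, and a lemma of Neustadt. Ours uses one elementary lemma and one application of the separation theorem.

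Separating convex sets in the space of objective and constraint values is a classical method, due in this generality to Dubovitskii and Milyutin [5] and Neustadt [9]. The closest short proofs we know are those of Luenberger [8, § 9.4] and Jahn [7, Theorem 5.3], whose outline we follow. They assume that $B$ is a cone, that the differentials are linear, and that $A$ is the whole space or a convex set. Craven [4] allows convex directional derivatives for locally Lipschitz functions and conic constraints. Bachir and Blot [2] treat more general constraint sets, with linear differentials on an open domain, by weak-star compactness. The short penalty proof of Haeser and Oliveira dos Santos [6] is finite-dimensional. None of these results, as stated, contains Tagawa's theorem.

To carry the classical method over to the present hypotheses, one normally works with the interior of the tangent cone $K$ of $B$ at $g(\bar x)$, as is done in [11]. One identifies $\operatorname{int}K$ with the cone generated by $\operatorname{int}B-g(\bar x)$, uses $\operatorname{int}K+K\subset\operatorname{int}K$, and then converts an interior direction into feasible points. We remove these steps by separating from $\operatorname{int}B$ itself. The same lemma supplies a path in $A$ and a path in $B$, and the single identity (3.5) gives feasibility. All the multiplier conditions, including the regular case, then follow by substitution in one inequality.

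The simplification lies in this arrangement, and we do not claim its ingredients as new. For convex sets, Lemma 2.1 is the standard description of the tangent cone (see [1, § 4.2]). The identity (3.5) is a pathwise form of the known principle that a tangent direction plus an interior direction is an interior direction (compare [3, § 2.4]).

Section 2 contains the definitions and the lemma, and Section 3 the theorems. The applications to optimal control in [11, § 4] are not treated here.

## § 2. Preliminaries.

All spaces are real normed spaces. Let $S$ be a subset of such a space and let $s\in S$. The terminology is that of [11].

DEFINITION 2.1. The set $S$ is *quasi-convex* if $\operatorname{co}S\subset\operatorname{cl}S$, or equivalently, if $\operatorname{cl}S$ is convex.

DEFINITION 2.2. We write $C(S,s)$ for the smallest closed cone containing $S-s$, and $CC(S,s)$ for the smallest closed convex cone containing $S-s$. We put

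$$P(S,s)=\bigcap_N CC(S\cap N,s),$$

where $N$ runs over the neighborhoods of $s$.

DEFINITION 2.3. (Neustadt [9]). A function $h:X\to Y$ is *differentiable at $\bar x$ in the sense of Neustadt* if the limit

$$h_{\bar x}(d)=\lim_{t\to0+,\ d'\to d}\frac{h(\bar x+td')-h(\bar x)}{t}$$

exists for every $d\in X$. The value $d'=d$ is allowed, so $h_{\bar x}(0)=0$. This is also known as Hadamard directional differentiability.

DEFINITION 2.4. Let $K\subset Y$ be a closed convex cone. A function $h:X\to Y$ is *$K$-convex* if

$$h(\lambda d_1+\mu d_2)-\lambda h(d_1)-\mu h(d_2)\in K$$

for all $d_1,d_2\in X$ and all $\lambda,\mu\ge0$ with $\lambda+\mu=1$.

DEFINITION 2.5. Let $f:X\to\mathbb R$ be differentiable at $\bar x\in S$ in the sense of Neustadt. It is *pseudo-convex over $S$ at $\bar x$* if $f(x)\ge f(\bar x)$ for every $x\in S$ with $f_{\bar x}(x-\bar x)\ge0$.

We use two standard facts without proof. First, the interior of a convex set is convex and, if non-empty, is dense in the set. The second is the following form of the Hahn–Banach theorem.

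SEPARATION THEOREM. ([10, Theorem 3.4(a)]). *If $O$ and $E$ are disjoint non-empty convex sets in a normed space and $O$ is open, then there is a continuous linear functional $\ell$ with $\ell(o)<\ell(e)$ for all $o\in O$ and $e\in E$.*

LEMMA 2.1. *Let $S$ be quasi-convex and $s\in S$. For each $v\in CC(S,s)$ there are points $s_t\in S$, $t>0$, such that $(s_t-s)/t\to v$ as $t\to0+$. Moreover, $C(S,s)=P(S,s)=CC(S,s)$.*

PROOF. The sets $S_t=(\operatorname{cl}S-s)/t$ are convex and contain $0$, so they increase as $t$ decreases. Their union is therefore a convex cone containing $S-s$, and its closure contains $v$. Hence $\operatorname{dist}(v,S_t)\to0$. Since $(S-s)/t$ is dense in $S_t$, we may choose $s_t\in S$ with

$$\|(s_t-s)/t-v\|<\operatorname{dist}(v,S_t)+t.$$

This proves the first assertion. As $s_t\to s$, it also shows that $v\in C(S\cap N,s)$ for every neighborhood $N$ of $s$. Thus $CC(S,s)$ is contained in both $C(S,s)$ and $P(S,s)$. The reverse inclusions hold by definition. Q. E. D.

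## § 3. Optimality conditions for nonlinear programming.

Let $X$ and $Y$ be normed spaces, $A\subset X$ a quasi-convex set, and $B\subset Y$ a convex set with non-empty interior. Let $f:X\to\mathbb R$ and $g:X\to Y$.

PROBLEM $(P_0)$: Minimize $f(x)$ over $A\cap G$, where $G=g^{-1}(B)$.

Throughout this section, $\bar x$ is a point of $A\cap G$ at which $f$ and $g$ are differentiable in the sense of Neustadt. We write

$$\bar y=g(\bar x),\qquad P=P(A,\bar x),\qquad K=C(B,\bar y).$$

By Lemma 2.1, $P=CC(A,\bar x)$ and $K=CC(B,\bar y)$. In particular, both are convex cones.

REGULARITY ASSUMPTION: Some $d_0\in P$ satisfies $\bar y+g_{\bar x}(d_0)\in\operatorname{int}B$.

THEOREM 3.1. *Suppose that $f_{\bar x}$ is convex and $g_{\bar x}$ is $K$-convex. If $\bar x$ is an optimal solution to $(P_0)$, then there are $\eta\in\mathbb R$ and $y^*\in Y^*$, not both zero, such that*

$$\eta\ge0,\tag{3.1}$$

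$$y^*(b)\le y^*(\bar y)\quad\text{for all }b\in B,\tag{3.2}$$

$$\eta f_{\bar x}(d)+y^*(g_{\bar x}(d))\ge0\quad\text{for all }d\in P.\tag{3.3}$$

*If the Regularity Assumption also holds, one can take $\eta=1$.*

PROOF. Let $E$ be the set of pairs $(\alpha,y)\in\mathbb R\times Y$ for which some $d\in P$ satisfies

$$f_{\bar x}(d)\le\alpha,\qquad k:=\bar y+g_{\bar x}(d)-y\in K.\tag{3.4}$$

This set is convex. Indeed, take two triples $(d_i,\alpha_i,y_i)$ satisfying (3.4), and let $(d,\alpha,y)$ be their convex combination with weights $\lambda,\mu$. Then $d\in P$, $f_{\bar x}(d)\le\alpha$, and

$$k=\lambda k_1+\mu k_2+\bigl[g_{\bar x}(d)-\lambda g_{\bar x}(d_1)-\mu g_{\bar x}(d_2)\bigr]\in K.$$

We claim that $E$ does not meet the open convex set $O=(-\infty,0)\times\operatorname{int}B$. Suppose that (3.4) holds with $d\in P$, $\alpha<0$ and $y\in\operatorname{int}B$. By Lemma 2.1, choose $x_t\in A$ and $b_t\in B$ with

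$$\frac{x_t-\bar x}{t}\to d,\qquad\frac{b_t-\bar y}{t}\to k\qquad(t\to0+).$$

Then

$$g(x_t)=(1-t)\,b_t+t\,y_t,\qquad\text{where}\quad y_t=b_t+\frac{g(x_t)-\bar y}{t}-\frac{b_t-\bar y}{t}.\tag{3.5}$$

Since $y_t\to\bar y+g_{\bar x}(d)-k=y\in\operatorname{int}B$, we have $y_t\in B$ for small $t$. Hence $g(x_t)\in B$ by convexity, and $x_t$ is feasible. But $(f(x_t)-f(\bar x))/t\to f_{\bar x}(d)<0$, contrary to the optimality of $\bar x$. This proves the claim.

The set $E$ contains $(f_{\bar x}(d),\bar y+g_{\bar x}(d))$ for every $d\in P$. The separation theorem therefore gives $\eta\in\mathbb R$ and $y^*\in Y^*$ with

$$\eta\alpha+y^*(b)<\eta f_{\bar x}(d)+y^*\bigl(\bar y+g_{\bar x}(d)\bigr)\qquad(\alpha<0,\ b\in\operatorname{int}B,\ d\in P).\tag{3.6}$$

The inequality is strict, so $(\eta,y^*)\ne(0,0)$. By continuity in $(\alpha,b)$, it holds with $\le$ for all $\alpha\le0$ and $b\in B$. The choices

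$$(\alpha,b,d)=(-1,\bar y,0),\qquad(0,b,0),\qquad(0,\bar y,d)$$

give (3.1), (3.2) and (3.3), respectively.

Under the Regularity Assumption, put $(\alpha,b,d)=(-1,\ \bar y+g_{\bar x}(d_0),\ d_0)$ in (3.6). This gives $-\eta<\eta f_{\bar x}(d_0)$, so $\eta\ne0$, and we may divide $(\eta,y^*)$ by $\eta$. Q. E. D.

THEOREM 3.2. *Suppose that $G$ is convex and that $f$ is pseudo-convex over $A\cap G$ at $\bar x$. If (3.2) and (3.3) hold for some $\eta>0$ and $y^*\in Y^*$, then $\bar x$ is an optimal solution to $(P_0)$.*

PROOF. Let $x\in A\cap G$ and $d=x-\bar x$. Then $d\in CC(A,\bar x)=P$. For $0<t\le1$ we have $g(\bar x+td)\in B$, so (3.2) gives $y^*(g(\bar x+td)-\bar y)\le0$. Dividing by $t$ and letting $t\to0+$, we obtain $y^*(g_{\bar x}(d))\le0$. Now (3.3) yields $f_{\bar x}(d)\ge0$, and pseudo-convexity yields $f(x)\ge f(\bar x)$. Q. E. D.

THEOREM 3.3. *Suppose that $f_{\bar x}$ is convex, $g_{\bar x}$ is $K$-convex, $G$ is convex, $f$ is pseudo-convex over $A\cap G$ at $\bar x$, and the Regularity Assumption holds. Then $\bar x$ is an optimal solution to $(P_0)$ if and only if some $y^*\in Y^*$ satisfies (3.2) and (3.3) with $\eta=1$.*

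PROOF. Theorem 3.1 gives necessity and Theorem 3.2 gives sufficiency. Q. E. D.

REMARK 3.1. Theorem 3.1 contains Theorems 3.1 and 3.2 of [11], while Theorems 3.2 and 3.3 contain its Theorems 3.3 and 3.4, respectively. The condition $g(\bar x)\in B$, listed there among the multiplier conditions, is our standing assumption that $\bar x$ is feasible. The following hypotheses of [11] were not used:

- completeness of $X$ and $Y$, and closedness of $B$;
- continuity of the differentials;
- differentiability or pseudo-convexity at points other than $\bar x$;
- the condition $\operatorname{cl}A\cap\operatorname{int}G\ne\emptyset$.

REMARK 3.2. Some form of the Hahn–Banach theorem is unavoidable, because Theorem 3.1 implies the supporting hyperplane theorem. Let $B$ be closed, let $\bar y$ be a boundary point of $B$, and let $b_0\in\operatorname{int}B$. Take $X=A=\mathbb R$, $f(x)=-x$ and $g(x)=b_0+x(\bar y-b_0)$. Then $\bar x=1$ is optimal, and (3.3) gives $\eta=y^*(\bar y-b_0)$. Hence $y^*\ne0$, and by (3.2) it supports $B$ at $\bar y$.
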